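# Limits of the Alternating MDM Algorithm: Divergent Iterates for Planar Convex Bodies and Undecidable Exact Termination for Polygons in Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— The algorithm ALT-MDM of Kaown and Liu seeks nearest points of two disjoint convex hulls by moving a point $u_k$ of one hull and a point $v_k$ of the other in turn. For finite point sets, $u_k-v_k$ is known to converge and the iterates are known to reach the optimal faces. We construct two examples that limit how far these results can be strengthened. The first is a pair of planar convex bodies, with countably many extreme points, on which $u_k-v_k$ converges but $u_k$ and $v_k$ do not. The second is a fixed pair of rational polygons in $\mathbb R^3$ with fixed starting weights. Given a rational translation of one polygon, it is undecidable whether the algorithm stops, in exact arithmetic with tolerance zero. For finite planar sets with disjoint hulls it always stops, so three is the least dimension in which this can happen.**

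## I. INTRODUCTION

Collision avoidance and data classification often require more than the distance between two convex sets. They also use the points that attain it, and the data points (support vectors) that represent them.

Let $X,Y\subset\mathbb R^l$ be compact sets with disjoint convex hulls $U$ and $V$. The nearest point problem is

$$\min\{\|u-v\|:\ u\in U,\ v\in V\}.\qquad\text{(NPP)}$$

For finite $X$ and $Y$, Kaown and Liu [1] proposed ALT-MDM, which applies the step of Mitchell, Dem'yanov and Malozemov [2] to the two hulls in turn. They showed that $u_k-v_k$ converges, and set aside the convergence of $u_k$ and $v_k$ themselves. They also showed that the iterates reach two parallel optimal faces in finite time. We ask how much more can be said in each case.

Our first example shows that convergence of $u_k-v_k$ does not control the points. On two planar bodies with infinitely many extreme points, $u_k$ and $v_k$ cross the whole solution set infinitely often. On polygons with $N+1$ vertices in a fixed box, they can travel a distance $2N$. Alternation is the cause of the divergence: in the plane, it cannot occur for convergent methods that combine extreme points of $U-V$.

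Our second example shows that reaching the optimal faces does not make the rest of the run predictable. On two parallel polygons in $\mathbb R^3$, from prescribed starting weights, exact ALT-MDM simulates a two-counter machine. Only two coordinates of $u-v$ vary, so the counters are kept in the convex weights. The hulls pass these weights to each other through their alternating steps. We complement this by proving finite termination for finite sets in the plane.

Section II recalls the algorithm and related work. Sections III and IV give the two examples, and Section V concludes.

## II. SOME EXISTING WORK

### A. The ALT-MDM Algorithm

The points $u$ and $v$ are stored as finite convex combinations of points of $X$ and $Y$. The *score* of $x\in X$ is $\langle x,u-v\rangle$, and that of $y\in Y$ is $\langle y,v-u\rangle$. In each set, the *donor* has the highest score among points of positive weight, and the *receiver* has the lowest score among all points. Their difference in score is the *gap*. Let $\Delta(u,v)$ be the sum of the two gaps.

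**Algorithm ALT-MDM**

0) Choose starting weights.
1) Stop if $\Delta(u,v)$ is at most the tolerance.
2) In $X$, move from donor to receiver the amount of weight that minimizes $\|u-v\|$, up to the donor's weight.
3) With the new $u$, do the same in $Y$. Return to 1).

The displayed line search in [1] omits the shift by the other iterate. We follow the accompanying text and Lemma 3 of [1], which include it. Each of 2) and 3) is a *step*. A step is *free* if it reaches the unconstrained minimum on its line. Otherwise it is *clipped*, and it empties the donor. Arithmetic is exact, and the tolerance is zero unless stated.

For finite sets with disjoint hulls, and a solution $(u^*,v^*)$, Theorems 1, 3 and 4 of [1] state the following.

- **(F1)** $\Delta(u,v)=0$ exactly when $(u,v)$ solves (NPP).
- **(F2)** $u_k-v_k\to u^*-v^*$.
- **(F3)** For all large $k$, $u_k\in U^*$ and $v_k\in V^*$. Here $U^*$ and $V^*$ are the faces cut out by the hyperplanes through $u^*$ and $v^*$ normal to $u^*-v^*$.

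### B. Convergence of Iterates

Gilbert's algorithm [3] searches along the segment from the current point to the receiver, and is a Frank–Wolfe method. MDM is the pairwise Frank–Wolfe method. Linear rates for it on polytopes appear in [4], [5], and a block version appears in [6]. Braun, Pokutta and Weismantel [7] analyze alternating Frank–Wolfe steps on two compact convex sets. With exact alternating projections, the points themselves converge [8].

The closest precedents for our first example are due to Bolte and Pauwels [9] for block coordinate descent, and to Bolte, Combettes and Pauwels [10] for Frank–Wolfe. They obtain divergent iterates from specially built smooth convex objectives. We share with [10] the idea of a zigzag approaching a segment of solutions, but our objective is the fixed quadratic $\|u-v\|^2$.

### C. Lower Bounds and Simulation

Wolfe's nearest point algorithm can take exponentially many steps as the dimension grows [11]. Predicting the simplex method [12] or online gradient descent [13] can be PSPACE-hard. General piecewise affine maps simulate machines and have undecidable reachability and mortality problems [14], [15]. Encoding a counter as a power of a fixed number is standard in that literature. There the pieces of the map can be chosen freely, whereas here each must be a greedy descent step for the distance between two polygons.

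## III. THE PLANAR EXAMPLE AND ITS DIVERGENCE

Let $g$ range over the integers $g\ge g_0$, where $g_0$ is a large constant. Put

$$\eta_g=(g!)^{-3},\qquad J_g=[\,1+1/g,\ 1+1/g+g^{-3}\,].$$

For numbers $a_g\in J_g$ to be chosen, let $b_g=a_g-\eta_g$ and

$$x_g=\big((-1)^ga_g,\ \tfrac12+\eta_g\big),\qquad y_g=\big((-1)^gb_g,\ -\tfrac12-\eta_g\big).$$

Let $X$ consist of the $x_g$ and their limits $(\pm1,\frac12)$. Let $Y$ consist of the $y_g$ and $(\pm1,-\frac12)$. The hulls are at distance $1$. We call $\eta_g$ the *height* of $x_g$ and $y_g$, and give the limit points height zero.

We describe the passage from index $g$ to $g+1$ for odd $g$, when the motion is to the right. Even $g$ is the mirror image. Asymptotic notation refers to $g\to\infty$ and is uniform in the choices of the $a_i$.

Let $G\ge1$ be the vertical distance between $u$ and $v$. Suppose the iterate about to move is $Gs$ to the left of the other. Up to an additive constant, a point of its set with abscissa $p$ and height $\eta$ then has score $G(\eta-sp)$.

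*Lemma 1:* If $\eta_g/3\le s\le\eta_g$, the unique receiver is the point of index $g+1$.

*Proof:* At that point $\eta-sp<0$. The expression is positive at all points on the left. It is also positive at points on the right of smaller index, since $\eta_{g-1}>2\eta_g$. Every remaining point lies at least $g^{-2}$ to the left of the point of index $g+1$, and $sg^{-2}>\eta_{g+1}$. ■

The next lemma makes the two iterates overtake each other all the way across.

*Lemma 2:* Given $a_g$, there is a rational $a_{g+1}\in J_{g+1}$ with the following property, whatever the other $a_i$ are. From $(x_g,y_g)$, ALT-MDM reaches $(x_{g+1},y_{g+1})$ in $(2+o(1))/\eta_g$ iterations, without ties. The iterates move along $[x_g,x_{g+1}]$ and $[y_g,y_{g+1}]$ in steps of size $O(\eta_g)$, and their abscissae differ by $O(\eta_g)$.

*Proof:* Write $a=a_{g+1}$. Both segments have absolute slope $\bar s+O(\eta_g^2)$, where

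$$\bar s=\frac{\eta_g-\eta_{g+1}}{a_g+a}=\big(\tfrac12+o(1)\big)\eta_g .$$

Starting from $y_g$, project alternately onto the lines $x_gx_{g+1}$ and $y_gy_{g+1}$. Let $p_i(a)$ be the abscissa after $i$ projections. Each projection lands to the right of the projected point, by their vertical distance times the absolute slope of the line. For $i\le5/\eta_g$, induction shows that the abscissae stay bounded and the vertical distances are $1+O(\eta_g)$. Hence

$$p_i-p_{i-1}=\bar s+O(\eta_g^2),\qquad p_i=-a_g+i\bar s+O(\eta_g).$$

Let $\bar a$ be the midpoint of $J_{g+1}$. Fix an odd $i$ within $1$ of $(a_g+\bar a)^2/(\eta_g-\eta_{g+1})$. Then

$$p_i(a)-a=\frac{(a_g+\bar a)^2}{a_g+a}-(a_g+a)+O(\eta_g).$$

This continuous function changes sign on $J_{g+1}$, because $\eta_g=o(g^{-3})$. Choose a rational $a$ with $0<p_i(a)-a<\eta_g/100$.

The run starts with $s=\eta_g/G$. Since $p_{i-1}<b_{g+1}$, Lemma 1 shows inductively that its first $i-1$ steps are the projections above. Step $i$ moves $u$ and is clipped at $x_{g+1}$. The next step has $s=(a-p_{i-1})/G\in[\eta_g/3,\eta_g]$, so its receiver is $y_{g+1}$. A free step would pass the abscissa $a>b_{g+1}$, so this step is clipped at $y_{g+1}$. In all, $(i+1)/2$ iterations have been made. ■

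Choose a rational $a_{g_0}$, and the other $a_g$ by Lemma 2. Start at $(x_{g_0},y_{g_0})$.

*Theorem 1:* This run has no ties and has the following properties.

a) $u_k-v_k\to(0,1)$, but every solution of (NPP) is a limit point of $(u_k,v_k)$. In particular, $u_k$ and $v_k$ diverge.

b) In the first $k$ iterations, $u$ travels at least $(\frac23-o(1))\ln k/\ln\ln k$.

c) With tolerance $12\eta_g$, the output is $(x_g,y_g)$. Outputs for consecutive $g$ are therefore more than $2$ apart.

d) On the finite sets with indices $g_0,\dots,g_0+N$, which lie in $[-2,2]^2$, the point $u$ travels at least $2N$.

*Proof:* The solutions are the pairs $((p,\frac12),(p,-\frac12))$ with $|p|\le1$, so a) follows from Lemma 2. Each passage has length more than $2$, and passage $g$ ends after $(2+o(1))(g!)^3$ iterations. This gives b).

At $(x_g,y_g)$, each gap is at most $G(\eta_g+4\eta_g)\le6\eta_g$. At the start of every earlier iteration, the gap of $X$ is at least $\eta_{g-1}>12\eta_g$. This gives c). Deleting points that have not yet been selected does not change the run, which gives d). ■

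Every step of this run is also a Gilbert step. Thus a), b) and d) hold for alternating Frank–Wolfe with exact line search as well.

By contrast, Gilbert's algorithm and MDM, run on the extreme points of $Z=U-V$, produce pairs of the following kind.

*Theorem 2:* Let $U,V\subset\mathbb R^2$ be disjoint compact convex sets. Suppose each $(u_k,v_k)$ is a convex combination of pairs $(x,y)\in U\times V$ for which $x-y$ is extreme in $Z$. If $u_k-v_k\to u^*-v^*$, then $u_k$ and $v_k$ converge.

*Proof:* The set of extreme points of the planar set $Z$ is compact. Each extreme point has a unique representation $x-y$: if it also equals $x'-y'$, it is the midpoint of $x-y'$ and $x'-y$. By compactness, the representation is continuous.

The weights define probability measures on the extreme points. Any weak limit has barycenter $u^*-v^*$, so it is carried by the at most two extreme points on a supporting line there. The limit is therefore unique, and $(u_k,v_k)$ converges. ■

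## IV. THE SPATIAL EXAMPLE AND ITS TERMINATION

### A. Coordinates

For a finite set $P\subset\mathbb Q^2$ and a small rational $\varepsilon>0$, let

$$X=\{(p,\varepsilon q,1):(p,q)\in P\},\qquad Y=\{(p,-\varepsilon q,0):(p,q)\in P\}.$$

We allow $Y$ to be translated within its plane. Points of both sets are named by the corresponding points of $P$.

The run will be divided into *rounds* of eleven steps. The hull that moves first in a round is its *owner*, and the other is its *partner*. These roles alternate from round to round.

Write $u-v=(\pm z,h/\varepsilon,1)$, with the plus sign when $U$ is the owner. For $h>0$, call $s=z/h$ the *slope*. Up to a constant and the factor $h$, the score of $(p,q)$ is $ps+q$ for the owner and $-ps+q$ for the partner. We say that the owner *sees* $s$ and the partner sees $-s$.

Suppose donor minus receiver is $(p,q)$, with $p\ne0$. The step has *length* $L=|p|$. Its *target* is $\sigma=-q/p$ for the owner and $\sigma=q/p$ for the partner. Its gap, divided by $h$, is $L|s-\sigma|$.

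The step preserves $h+\varepsilon^2\sigma z$ and moves $s$ toward $\sigma$. A free step ends at $s=\sigma$. If a step ends at slope $s'$ after moving weight $\lambda$, then

$$h'=h\,\frac{1+\varepsilon^2\sigma s}{1+\varepsilon^2\sigma s'},\qquad |z'-z|=\lambda L.\tag{1}$$

### B. The Machine and the Round

By Minsky's theorem [16], there is a two-counter machine for which halting from counters $(\nu,0)$ is undecidable, given $\nu\in\mathbb N$. We put it in the following form, with configurations $(j,c,c')$.

- An *ordinary* state $j$ has a successor $j'$ and an increment $e\in\{-1,0,1\}$. It leads to $(j',c',c+e)$.
- A *test* state leads to $(j',c',c)$, where $j'$ depends on whether $c=0$. We set $e=0$.
- There is one halting state.

Thus the counters swap at every transition. To obtain this form, replace each instruction by paths of even length, padded with ordinary states having $e=0$. We may then assume that zero is never decremented, that halting takes an even number of transitions, and that the initial state is ordinary with $e=0$. We may also assume that a state entered from a test has no other incoming transition.

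Fix a small rational $\mu>0$. The set $P$ has three parts:

- two *cells*, $A=(1,24\mu)$ and $T=(1+4\mu,38\mu)$;
- *left points* $n_t$ near the origin, of seven types $t$;
- *middle points*, namely $C=(\frac12,\frac1{20})$ and some points $B_i$.

A round will follow Table I, where $s_t$ is the slope before step $t$. Steps 3, 6 and 11 are clipped, and the others are free. The round ends at $s_{12}\approx3$, which the next owner sees as $-3$.

**Table I.** Slopes are given up to $O(\mu)$. Left points, lengths and targets are given up to $O(\mu^2)$.

| $t$ | mover | $s_t$ | transfer | $n_t$ | $L_t$ | $\sigma_t$ |
|---|---|---|---|---|---|---|
| 1 | owner | $-3$ | $n_1\to A$ | $\mu(4,57)$ | $1-4\mu$ | $33\mu$ |
| 2 | partner | $0$ | $C\to B_i$ | | | |
| 3 | owner | $9$ | $A\to n_3$ | $\mu(2,21)$ | $1-2\mu$ | $-3\mu$ |
| 4 | partner | $5$ | $n_4\to T$ | $\mu(0,41)$ | $1+4\mu$ | $-3\mu$ |
| 5 | owner | $0$ | $C\to B_i$ | | | |
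| 6 | partner | $-6$ | $T\to n_6$ | $\mu(5,0)$ | $1-\mu$ | $38\mu$ |
| 7 | owner | $-1$ | $n_7\to A$ | $\mu(7,62)$ | $1-7\mu$ | $38\mu$ |
| 8 | partner | $0$ | $C\to B_i$ | | | |
| 9 | owner | $-4$ | $n_9\to T$ | $\mu(2,50)$ | $1+2\mu$ | $12\mu$ |
| 10 | partner | $0$ | $C\to B_i$ | | | |
| 11 | owner | $7$ | $T\to n_{11}$ | $\mu(3,13)$ | $1+\mu$ | $-25\mu$ |

Each hull keeps a counter in the weight of its cell $A$. Steps 3–7 send the owner's counter to the partner and bring it back updated. Steps 9–11 set the next state. A left point is determined by its type, length and target, and we specify it in that way.

### C. Tracks

We need many slightly different versions of the round. A *track* is a choice of real $L_t,\sigma_t$ for the seven types. Its slopes are defined by $s_1=-3$, $s_4=5$ and

$$\begin{aligned}
&\alpha=(\sigma_1+3)/L_1, &&s_3=5+(1+\alpha)L_3,\\
&\beta=(5-\sigma_4)/L_4, &&s_7=\sigma_7-L_7,\qquad s_6=s_7-\beta L_6,\\
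&s_9=\sigma_9-4L_9, &&s_{11}=3+4L_{11}.
\end{aligned}\tag{2}$$

These are the relations (1) in the limit $\varepsilon=0$, with $h=1$ and with weight $1$ stored at $A$.

*Lemma 3:* For small $\mu$ and every $N$, there are tracks $1,\dots,N$ that agree with Table I and have the following properties.

a) $\sigma_3=\sigma_4$, $\sigma_6=\sigma_7$ and $L_3L_6=L_4L_7$.

b) All $\sigma_t$, and the slopes $s_3,s_6,s_7,s_9,s_{11}$, increase strictly with the track number.

c) Let $s$ be the slope $s_t$ of track $i$. For $t=3,6,7,9,11$, the quantity $L_t|s-\sigma_t|$ is strictly largest on track $i$. For $t=1,4$, it is the same on all tracks.

*Proof:* The entries of Table I satisfy a) up to $O(\mu^2)$. Adjust $L_6$ by $O(\mu^2)$ to make a) exact. From these initial values, solve on $0\le\tau\le\mu^2$ the system

$$\frac{\dot L_t}{L_t}=\frac{\dot\sigma_t}{s_t-\sigma_t},\qquad
\dot\sigma_6=\dot\sigma_7=\frac{(5-\sigma_4)^{-1}-(s_3-\sigma_4)^{-1}}{(\sigma_7-s_7)^{-1}-(\sigma_7-s_6)^{-1}},$$

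with all other $\dot\sigma_t=1$ and with $s_t$ given by (2). Near the initial values, the right sides are smooth and bounded uniformly in $\mu$, and $\dot\sigma_6>0$. So the solution exists and moves by $O(\mu^2)$. The choice of $\dot\sigma_6$ keeps $L_3L_6/(L_4L_7)$ constant, which gives a).

The lengths $L_3,L_4,L_{11}$ increase, while $L_1,L_6,L_7,L_9$ decrease. Hence $\alpha$ increases and $\beta$ decreases, and (2) gives the monotonicity in b). For fixed $s$ near $s_t$,

$$\frac{d}{d\tau}\ln\big(L_t|s-\sigma_t|\big)=\frac{\dot\sigma_t\,(s-s_t)}{(s_t-\sigma_t)(s-\sigma_t)}$$

has the sign of $s-s_t(\tau)$. This gives c). Take any $N$ increasing values of $\tau$. ■

We call these the *limit tracks*. Number the states so that state $j$ has track $j$, a test state $j$ also has track $j-1$ reserved for its zero outcome, and the halting state has track $N$. Each track $i<N$ then corresponds to exactly one transition $j\to j'$, with $i=j$ or $i=j-1$.

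### D. The Exact Point Set

We now let $\varepsilon\to0$, with $\mu$ and the limit tracks fixed. On each track, replace the targets, the lengths and $s_3,s_6,s_9,s_{11}$ by rationals within $\varepsilon$, keeping $\sigma_3=\sigma_4$ and $\sigma_6=\sigma_7$. Some of the lengths are redefined below.

We use the following *threshold rule*. Let $f_1,\dots,f_M$ be positive on an interval, with each $f_{i+1}/f_i$ strictly increasing. Given $\theta_1<\dots<\theta_{M-1}$ in the interval and $\omega_1>0$, define

$$\omega_{i+1}f_{i+1}(\theta_i)=\omega_if_i(\theta_i).\tag{3}$$

Comparing consecutive terms shows that $\omega_if_i$ is strictly largest on $(\theta_{i-1},\theta_i)$. Here $\theta_0$ and $\theta_M$ are the ends of the interval.

**Middle points.** In steps 8, 2, 10 and 5, the mover sees a slope $\iota$ and should end the step seeing a slope $-1/r$, as follows.

| step | $\iota$ | $-1/r$ | $r$ |
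|---|---|---|---|
| 8 | $-\sigma_7\approx-38\mu$ | $-s_9$ | $\approx-1/4$ |
| 2 | $-\sigma_1\approx-33\mu$ | $-s_3$ | $\approx1/9$ |
| 10 | $-\sigma_9\approx-12\mu$ | $-s_{11}$ | $\approx1/7$ |
| 5 | $\sigma_4\approx-3\mu$ | $s_6$ | $\approx1/6$ |

List the $4N$ pairs $(\iota_i,r_i)$ in increasing order of $\iota_i$. By the table and Lemma 3b), the $r_i$ increase too. The pair for step 2 of track $N$ comes first in its group. Replace its $r$ by $\varepsilon^2\iota$, which preserves the order.

Apply (3) near $s=0$ to $f_i(s)=1+r_is$, with $\theta_i=(\iota_i+\iota_{i+1})/2$ and $\omega_1=1/10$. Put

$$B_i=C-\omega_i(r_i,1).$$

A mover that sees $\iota_i$ gives $B_i$ the strictly lowest score among these points. The step $C\to B_i$ has the required target, except at the replaced pair, whose point we call $B_*$. Since $|\ln(\omega_{i+1}/\omega_i)|=O(\mu)(r_{i+1}-r_i)$, all $\omega_i$ equal $1/10+O(\mu)$.

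**Lengths $L_1$ and $L_4$.** Keep these lengths on track 1, and define them on the other tracks by (3). For $L_1$, use $f_i(s)=\sigma_1-s$ and $\theta_i=-3+(2i+1)\varepsilon$. For $L_4$, use $f_i(s)=s-\sigma_4$ and $\theta_i=5+2i\varepsilon$. In both cases the target is that of track $i$. By Lemma 3c), these lengths tend to those of the limit tracks.

**Reference values.** Consider the transition $j\to j'$ of track $i$. Use the data of track $j$ for steps 1–3 and of track $i$ for steps 4–11. Prescribe

$$s_1=-3+2j\varepsilon,\qquad s_4=5+2(j-1)\varepsilon\pm\tfrac12\varepsilon^2,\qquad s_{12}=3-2j'\varepsilon,\tag{4}$$

with the plus sign for ordinary $j$ and the minus sign for a test. Also put $s_2=\sigma_1$, $s_5=\sigma_4$, $s_8=\sigma_7$ and $s_{10}=\sigma_9$.

Starting from $h_1=1$, the first formula in (1) defines rational numbers $h_t=1+O(\varepsilon^2)$ and $z_t=h_ts_t$ for $t\ne7$. Steps 6 and 7 have the same target and count as one step in this calculation. These numbers do not depend on any length. Put $\rho_i=h_{12}$.

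Set $b_j=\rho_j$ for ordinary $j$, and $b_j=1$ otherwise. Set $a_{j'}=1/\rho_i$ if $j'$ is entered from a test by track $i$, and $a_{j'}=1$ otherwise. Our normal form ensures that every transition satisfies

$$b_j=\rho_i\,a_{j'}.\tag{5}$$

**The remaining lengths.** Let $E(c)=1+\varepsilon(1-\varepsilon)^c$. For the transition under consideration, define

$$\alpha=\frac{z_2-z_1}{L_1},\qquad L_3=\frac{z_3-z_4}{a_jE(0)+\alpha},\qquad
\gamma=\frac{z_{10}-z_9}{L_9},\qquad L_{11}=\frac{z_{11}-z_{12}}{\gamma}.\tag{6}$$

The two outcomes of a test give the same $L_3$. Put

$$\beta(c)=\frac{z_3-z_5-L_3\,(a_jE(c)+\alpha)}{L_4}.$$

We choose $L_6$ and $L_7$ so that

$$\beta(c)L_6+\rho_ib_{j'}E(c+e)L_7=z_8-z_6.\tag{7}$$

If $i=j-1$, we need (7) only for $c=0$, so we keep $L_6$ and solve for $L_7$. If $i=j$, we need it for all $c$. Both sides are affine in $(1-\varepsilon)^c$, so it suffices to solve

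$$\beta(\infty)L_6+\rho_ib_{j'}L_7=z_8-z_6,\qquad a_jL_3L_6=\rho_ib_{j'}(1-\varepsilon)^eL_4L_7.$$

As $\varepsilon\to0$, this tends to the nonsingular linear system $\beta L_6+L_7=\sigma_7-s_6$, $L_3L_6=L_4L_7$. The limit track solves it, by (2) and Lemma 3a). Likewise, (2) shows that the lengths in (6), and $L_7$ when $i=j-1$, tend to their limit values.

Thus $P$ is rational, and **every left point tends to the corresponding point of its limit track**.

### E. The Simulation

The start of a round *encodes* $(j,c,c')$ if:

- $h>0$ and $s=-3+2j\varepsilon$;
- both cells $T$ are empty;
- the owner's $A$ has weight $ha_jE(c)$, and the partner's $A$ has weight $hb_jE(c')$.

*Lemma 4:* Let $\mu$, and then $\varepsilon$, be sufficiently small. Suppose the start of a round encodes a reachable configuration $(j,c,c')$, and that $C$ and the left points have enough weight never to be emptied. If $j$ is not the halting state, the round follows Table I without ties and ends with an encoding of the next configuration. If $j$ is the halting state, step 2 gives weight to $B_*$ and makes $u-v=(0,0,1)$.

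*Proof:* We first determine which types of points are selected. Suppose the mover sees $s$, with $|s|\le10$. Left points score $O(\mu)$ and cells score $s+O(\mu)$. Middle points score within $1/20+|s|/40+O(\mu)$ of $s/2$. For $|s|\ge1/2$, the middle points therefore lie strictly between the other two groups.

For $s=O(\mu)$, the point $C$ scores $1/20+O(\mu)$ and the $B_i$ score $-1/20+O(\mu)$. The transfer then goes from $C$ to some $B_i$.

The score of $T$ minus that of $A$ is $\mu(4s+14)$. So the receiver is $A$ near $s=-1,-3$, and it is $T$ near $s=-4,-5$. Near $s=6,7,9$, the donor is $T$ if it has weight, and otherwise $A$ if it has weight.

The scores of the left points, divided by $\mu$, are as follows, up to $O(\mu)$. The bold entries are the strict minima for $s>0$ and the strict maxima for $s<0$. They are the types required by Table I.

| $s$ seen | $n_6$ | $n_{11}$ | $n_3$ | $n_4$ | $n_9$ | $n_1$ | $n_7$ |
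|---|---|---|---|---|---|---|---|
| 6 | **30** | 31 | 33 | 41 | 62 | 81 | 104 |
| 7 | 35 | **34** | 35 | 41 | 64 | 85 | 111 |
| 9 | 45 | 40 | **39** | 41 | 68 | 93 | 125 |
| −5 | −25 | −2 | 11 | **41** | 40 | 37 | 27 |
| −4 | −20 | 1 | 13 | 41 | **42** | 41 | 34 |
| −3 | −15 | 4 | 15 | 41 | 44 | **45** | 41 |
| −1 | −5 | 10 | 19 | 41 | 48 | 53 | **55** |

Within a type, the algorithm selects the track with the largest gap. For $t=3,6,7,9,11$, the strict inequalities of Lemma 3c) persist for small $\varepsilon$. So track $i$ is selected whenever the slope is close enough to its limit value on track $i$. For $t=1,4$ and for the middle points, the threshold rule decides.

We now follow the round, dividing $z$, $h$ and all weights by the initial $h$.

*Steps 1–2.* By (4), step 1 uses track $j$. It adds $\alpha$ to the owner's $A$ and ends at $\sigma_1$. If $j\ne N$, step 2 moves the slope to $s_3$. If $j=N$, its receiver is $B_*$. In the mover's coordinates its direction is then $(\varepsilon^2\iota,\varepsilon)$, which is parallel to the planar residual $h(\iota,1/\varepsilon)$. The step makes $z=h=0$, as claimed.

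*Step 3.* This step uses track $j$. Emptying $A$ gives

$$z=z_3-L_3(a_jE(c)+\alpha)=z_4+a_jL_3\,(E(0)-E(c)).$$

The resulting slope is near $5$, short of the target, so the step is clipped there. If $c=0$, the slope is the value $s_4$ in (4). If $c\ge1$, then $\varepsilon^2\le E(0)-E(c)<\varepsilon$. By (1), the slope then exceeds that value by between $\frac34\varepsilon^2$ and $\frac54\varepsilon$.

*Step 4.* The interval of track $j$ contains $(5+2(j-1)\varepsilon,\ 5+2j\varepsilon)$. By the preceding estimates, the step uses track $i=j-1$ if $j$ is a test and $c=0$, and track $i=j$ otherwise.

It ends at $(z_5,h_5)$ in both cases. In the first case it starts from the reference values. In the second, steps 3 and 4 have the same target, so the intermediate slope cancels in (1). The partner's $T$ receives weight $\beta(c)$.

*Steps 5–7.* Step 5 moves the slope to $s_6$. Step 6 empties $T$ at $z=z_6+\beta(c)L_6$. As $\varepsilon\to0$, the resulting slope tends to $s_7$ of limit track $i$, uniformly in $c$. So step 6 is clipped and step 7 uses track $i$. Step 7 ends at $(z_8,h_8)$. By (7), it puts weight $\rho_ib_{j'}E(c+e)$ on the owner's empty $A$.

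*Steps 8–11.* Step 8 moves the slope to $s_9$, and step 9 puts $\gamma$ on the owner's $T$. Step 10 moves the slope to $s_{11}$. By (6), step 11 empties $T$ at $(z_{12},\rho_i)$, short of its target.

The new owner sees $-3+2j'\varepsilon$. Its cell $A$ was untouched, and by (5) it has weight $\rho_ia_{j'}E(c')$. The result encodes $(j',c',c+e)$. ■

We can now prove the main result of this section.

*Theorem 3:* There are congruent finite sets $X,Y\subset\mathbb Q^3$ in parallel planes, rational starting weights, a point $y^\circ\in Y$, and a computable sequence of rational translations $d_\nu$ parallel to these planes, with the following properties. The hulls of $X$ and $Y+d_\nu$ are at distance $1$, and they equal their optimal faces. For exact ALT-MDM on these sets, from the given weights and with tolerance zero, the following are equivalent:

a) the machine halts on input $\nu$;

b) the algorithm stops;

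c) the point $y^\circ+d_\nu$ receives positive weight at some time.

Hence b) and c) are undecidable. No computable function of the input bounds the number of iterations of the runs that stop.

*Proof:* Fix $\mu$ and $\varepsilon$ as in Lemma 4, and let $h_0>0$ be a small rational. Take the round that starts from the initial configuration $(j_0,\nu,0)$, with $h=h_0$ and owner $U$. Begin the run just before its step 7, which moves $u$.

At that moment the only nonempty cell is $A$ in $Y$. Its weight $h_0b_{j_0}E(0)$ does not depend on $\nu$. In each set, spread the remaining weight equally over the points other than $A$, $T$ and $B_*$. Choose $d_\nu$ so that $u-v$ has its required value. This makes $d_\nu$ a rational affine function of $(1-\varepsilon)^\nu$.

Consider the planar residual $R=(z^2+h^2/\varepsilon^2)^{1/2}$, which never increases. In a non-halting round, step 2 multiplies $R$ by the cosine of one of finitely many nonzero acute angles. Every round, including a halting one, moves weight at most a constant times its initial $R$. The total weight moved is therefore at most $Kh_0$, with $K$ independent of $\nu$ and $h_0$. For small $h_0$, neither $C$ nor a left point is ever emptied, and Lemma 4 applies throughout.

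If the machine halts, the halting round has owner $U$. The point $y^\circ=B_*$ of $Y$ receives weight, and $u-v$ becomes $(0,0,1)$. The algorithm then stops.

If the machine does not halt, $B_*$ is never used. Every step has a positive gap, so the algorithm never stops, and $R\to0$. In both cases the optimal difference is $(0,0,1)$, so $U^*=U$ and $V^*=V$.

Finally, a computable bound on the runs that stop would decide a) by simulation in rational arithmetic. ■

The dimension in Theorem 3 cannot be lowered.

*Theorem 4:* For finite $X,Y\subset\mathbb R^2$ with disjoint hulls, exact ALT-MDM stops at a solution after finitely many iterations, from any starting weights.

*Proof:* Suppose it does not stop. By (F3), from some time on all weight lies on $U^*$ and $V^*$. Then $u-v=u^*-v^*+\xi w$, where $w$ is a fixed unit vector normal to $u^*-v^*$ and $\xi\ne0$.

A free step of positive size would make $\xi=0$. So every later step of positive size is clipped and preserves the sign of $\xi$. In each hull, the receiver of such a step is always the same endpoint of the face. Each such step empties another point, which never regains weight. There are thus only finitely many of them. But by (F1), every iteration from a nonoptimal pair contains a step of positive size, a contradiction. ■

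## V. CONCLUSIONS

The convergence of $u_k-v_k$ in ALT-MDM cannot be extended to convergence of the points on general convex bodies, even in the plane. On polygons, the distance the points travel has no bound in terms of the diameter of the data. For finite sets with disjoint hulls, finite arrival on the optimal faces improves to finite termination in the plane. In $\mathbb R^3$ it leaves both termination and the use of a given data point undecidable.

Theorem 3 concerns exact runs from prescribed weights. It does not say that (NPP) is hard to solve, and its runs stop under any positive tolerance. We have not determined whether it holds for runs started at two vertices, or whether the bodies in Theorem 1 can be made semialgebraic.
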